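\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{An Elementary Proof of Asymptotic Normality for\\ Weighted Mean Differences in Partially Paired Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paired studies often end with only one measurement for some subjects. For such data, Li {\it et al.} (2021) introduced weighted mean difference statistics and proved their asymptotic normality by empirical process theory. We give a short proof from Markov's inequality, Slutsky's lemma and one application of the univariate central limit theorem. Once the outcomes are centered, the estimation error is exactly a linear combination of four sums of independent terms, and the random weights and sample sizes appear only in the coefficients. The proof treats all cases of the theorem together and needs no rate of convergence for the weights. In particular, it justifies the test with estimated optimal weight under finite second moments.
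\end{abstract}

\section{Introduction}

Biomedical studies often measure each subject under two conditions, for instance before and after surgery, or in a primary and a recurrent tumor. A missed visit or an unusable specimen leaves a pair incomplete. An analysis that uses every measurement must then combine paired and unpaired samples whose sizes are random.

Let $(Y_1,Y_2)$ be the two outcomes, and let $R_g$ equal $1$ if $Y_g$ is observed and $0$ otherwise. The $n$ subjects are independent copies of $(Y_1,Y_2,R_1,R_2)$, and a subscript $i$ marks a quantity belonging to subject $i$. We use the term missing completely at random (MCAR) in its standard sense \cite{little}: $(R_1,R_2)$ is independent of $(Y_1,Y_2)$. The two indicators may depend on each other. Write $p_g=P(R_g=1)$ and $p_{12}=P(R_1=R_2=1)$. A subject who contributes data falls in exactly one of the three patterns of Table~\ref{tab:data}. These patterns divide the measurements into four blocks.

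\begin{table}[h]
\centering
\caption{Observation patterns. The counts are $n_k=\sum_{i=1}^n J_{k,i}$.}\label{tab:data}
\medskip
\begin{tabular}{lllcl}
\toprule
Observed & Indicator & Probability & Count & Block means\\
\midrule
$Y_1$ and $Y_2$ & $J_0=R_1R_2$ & $\pi_0=p_{12}$ & $n_0$ & $\bar Y_1^C,\ \bar Y_2^C$\\
$Y_1$ only & $J_1=R_1(1-R_2)$ & $\pi_1=p_1-p_{12}$ & $n_1$ & $\bar Y_1^I$\\
$Y_2$ only & $J_2=R_2(1-R_1)$ & $\pi_2=p_2-p_{12}$ & $n_2$ & $\bar Y_2^I$\\
\bottomrule
\end{tabular}
\end{table}

Tests that use all four blocks have been built from ranks \cite{konietschke,fong} and from means. Among the latter, Bhoj (1978) \cite{bhoj} combined paired and unpaired $t$ statistics for normal data. Mart\'{\i}nez-Camblor {\it et al.} (2013) \cite{martinez} studied the difference of the two ordinary sample means without assuming normality. Amro and Pauly (2017) \cite{amro17} and Amro {\it et al.} (2021) \cite{amro21} gave limit theorems and resampling tests for missingness in both groups and in one group, respectively. Li {\it et al.} (2021) \cite{li} allowed each group its own data-dependent weight. Their main theorem gives the normal limit of the resulting estimator, and its proof linearizes four ratios by means of Donsker classes. More recently, Romero-Madro\~nal {\it et al.} (2026) \cite{romero} proved a general limit theorem for available-case $U$-statistics.

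This paper gives an elementary proof of the full theorem of Li {\it et al.} It rests on a classical device from the theory of ratio estimators, the identity $\bar y/\bar x-r=(\bar y-r\bar x)/\bar x$; see Cochran (1977) \cite[Chapter 6]{cochran}. Neither this device nor the limiting distribution is new. Our observation is that a single such centering disposes of the random denominators and the random weights together, so that nothing remains to be linearized.

\section{Methods}

\subsection{The estimator and its limiting distribution}

Let $\mu_g$ and $\sigma_g^2$ be the mean and variance of $Y_g$, let $\rho\sigma_1\sigma_2$ be the covariance of $Y_1$ and $Y_2$, and put $D=\mu_1-\mu_2$. The weighted mean difference estimator of \cite{li} is
\begin{equation}\label{eq:D}
\hat D(\hat w_1,\hat w_2)=\left\{\hat w_1\bar Y_1^C+(1-\hat w_1)\bar Y_1^I\right\}-\left\{\hat w_2\bar Y_2^C+(1-\hat w_2)\bar Y_2^I\right\},
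\end{equation}
where the random weights $\hat w_1,\hat w_2\in[0,1]$ may depend on the data in any way. Throughout, $\sigma_1^2,\sigma_2^2<\infty$ and $p_{12}>0$, as the variance formula of \cite{li} presupposes.

Two conventions deal with empty blocks. If $\pi_g=0$ for $g=1$ or $2$, then $\bar Y_g^I$ does not exist. In that case $\hat w_g=1$, the corresponding term of (\ref{eq:D}) is omitted, and $0/0$ is read as $0$. Next, let $A_n$ be the event that $n_k>0$ for every $k$ with $\pi_k>0$. Its complement has probability at most $\sum_{k:\pi_k>0}(1-\pi_k)^n\to0$, and $\hat D$ may be given any value there.

\begin{theorem}\label{thm}
Assume MCAR, and let $\hat w_g\to w_g$ in probability for constants $w_1,w_2\in[0,1]$. Then
\[
\sqrt n\left\{\hat D(\hat w_1,\hat w_2)-D\right\}\xrightarrow{d}N\left(0,\sigma_D^2(w_1,w_2)\right),
\]
where
\begin{equation}\label{eq:var}
\sigma_D^2(w_1,w_2)=\frac{w_1^2\sigma_1^2+w_2^2\sigma_2^2-2w_1w_2\rho\sigma_1\sigma_2}{p_{12}}
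+\frac{(1-w_1)^2\sigma_1^2}{p_1-p_{12}}+\frac{(1-w_2)^2\sigma_2^2}{p_2-p_{12}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. As usual, $N(0,0)$ denotes the point mass at zero.

Theorem~\ref{thm} contains Theorem 1 of \cite{li}. Their hypothesis $\sqrt n(\hat w_g-w_g)=O_p(1)$ implies ours, and (\ref{eq:var}) is their variance with the terms grouped by pattern. Missingness in group 1 alone is the case $p_2=1$, $p_{12}=p_1$, $w_1=1$, in which the second term of (\ref{eq:var}) vanishes. Missingness in group 2 alone is the case $p_1=1$, $p_{12}=p_2$, $w_2=1$, in which the third term vanishes.

\subsection{Tests with the estimated optimal weight}

Following \cite{li}, estimate $\pi_k$ by $\hat\pi_k=n_k/n$, $\sigma_g$ by the sample standard deviation of the observed values in group $g$, and $\rho$ by the sample correlation of the complete pairs. Let $\hat\sigma_D^2$ be the function (\ref{eq:var}) with these estimates inserted. The set of admissible weights is $W=W_1\times W_2$, where $W_g=[0,1]$ if $\pi_g>0$ and $W_g=\{1\}$ otherwise. The optimal weight minimizes $\sigma_D^2$ over $W$, and its estimate minimizes $\hat\sigma_D^2$ over $W$.

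This estimate depends on sample variances, for which second moments guarantee consistency but not a $\sqrt n$ rate. Since Theorem~\ref{thm} asks only for consistency, no higher moments are needed.

\begin{corollary}\label{cor}
Assume MCAR, $\sigma_1,\sigma_2>0$ and $|\rho|<1$. For any weights as in Theorem~\ref{thm},
\[
\frac{\sqrt n\{\hat D(\hat w_1,\hat w_2)-D\}}{\hat\sigma_D(\hat w_1,\hat w_2)}\xrightarrow{d}N(0,1).
\]
The optimal weight is unique and its estimate is consistent, so this conclusion holds for the estimated optimal weight.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Taking $D=0$ shows that the Wald tests of \cite{li} have the nominal asymptotic level.

\subsection{Relationships to existing proofs}

The proof in the 2021 version of Li {\it et al.} \cite{li} first separates the effect of estimating the weights. It then expands each block mean, as a ratio of uncentered averages, by an auxiliary lemma. That lemma requires a random function to lie in a Donsker class, and the argument draws on \cite[Example 2.10.27]{vdvw} and \cite[Lemma 19.24]{vdv}. The three missingness situations are treated in turn. Their influence function equals the variable $c^{\top}V$ of Appendix~\ref{app:thm}, but the centered outcomes enter their argument only in the final variance calculation. Centering at the start removes the lemma, both empirical process results and the separate step for the weights.

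The shortest arguments we know for related statements regard the complete and incomplete data as independent samples of given sizes. Amro and Pauly \cite[Theorem 2.1]{amro17} take the normal limits of a paired and an unpaired statistic and add them with a fixed weight. Amro {\it et al.} \cite[Proposition 2.1]{amro21} give the joint limit of the three block means that arise when one group is fully observed. To reach Theorem~\ref{thm} in this way, one conditions on the missingness indicators, takes a limit within each pattern (a bivariate one for the complete pairs), joins the limits by conditional independence, removes the conditioning, and finally inserts the random weights. Our sums run over all $n$ subjects, so no conditioning, random index or joint limit is involved.

Theorem~\ref{thm} can also be deduced from more general results. The delta method uses the joint central limit theorem for seven averages and the derivatives of four ratios, followed by a step for the weights. Theorem 1 of \cite{romero}, with kernels of degree one, gives the joint limit of the available-case and complete-case means, from which the four block means can be recovered. That theorem already contains the passage to random sample sizes. The proof below handles this passage directly, and all it needs to know about the counts is that $n_k/n\to\pi_k$.

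\section{Example}

Li {\it et al.} describe MCAR in words as independence of $R_g$ and $Y_g$ for each $g$. Their variance calculation uses joint independence, as in our definition. The following example shows that the theorem would be false under the componentwise reading.

Let $Y_1$ and $Y_2$ be independent Bernoulli$(1/2)$ variables, and set $R_1=Y_2$ and $R_2=Y_1$. Then $R_g$ is independent of $Y_g$ for each $g$, every pattern has probability $1/4$, and $D=0$. However, every complete pair is $(1,1)$ and every unpaired observation is $0$. For constant weights, $\hat D(w_1,w_2)=w_1-w_2$ on $A_n$, so $\sqrt n(\hat D-D)$ diverges whenever $w_1\ne w_2$.

\section{Discussion}

We have reduced the asymptotic normality of weighted mean differences to the central limit theorem for a single real random variable. The reduction works because the two weights in each group sum to one. The population means therefore cancel exactly, and errors in the weights or in the pattern frequencies multiply only centered averages of order $n^{-1/2}$. This also explains why the rate of convergence of the weights is irrelevant.

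The proof of Theorem~\ref{thm} uses MCAR only to compute a mean and a variance. It remains valid whenever the conditional mean and covariance matrix of $(Y_1,Y_2)$ given $(R_1,R_2)$ are constant. It also makes no use of the restriction of the weights to $[0,1]$. Our results are asymptotic; for behavior in small samples we refer to the simulations in \cite{li}.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Besides Markov's inequality and the elementary rules for convergence in probability, we use two textbook facts \cite[Chapter 2]{vdv}.
\begin{itemize}
\item {\it Central limit theorem.} If $\xi_1,\xi_2,\ldots$ are independent and identically distributed real variables with mean $0$ and variance $v<\infty$, then $n^{-1/2}\sum_{i=1}^n\xi_i\xrightarrow{d}N(0,v)$.
\item {\it Slutsky's lemma.} If $Z_n\xrightarrow{d}Z$ and $Z_n'-Z_n=o_p(1)$, then $Z_n'\xrightarrow{d}Z$.
\end{itemize}

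\begin{proof}
Put $X_g=Y_g-\mu_g$ and
\[
V=(J_0X_1,\ J_1X_1,\ -J_0X_2,\ -J_2X_2)^{\top},\qquad
c=\left(\frac{w_1}{\pi_0},\ \frac{1-w_1}{\pi_1},\ \frac{w_2}{\pi_0},\ \frac{1-w_2}{\pi_2}\right)^{\top}.
\]
Let $S_n=n^{-1/2}\sum_{i=1}^nV_i$. On $A_n$, define $\hat c$ like $c$, with $\hat w_g$ and $n_k/n$ in place of $w_g$ and $\pi_k$; elsewhere put $\hat c=c$. The weights in each group sum to one, so subtracting $D$ from (\ref{eq:D}) replaces each block mean of $Y_g$ by the same block mean of $X_g$, namely $n_k^{-1}\sum_iJ_{k,i}X_{g,i}$ for the relevant pattern $k$. Hence, on $A_n$,
\begin{equation}\label{eq:key}
\sqrt n\,(\hat D-D)=\hat c^{\top}S_n=c^{\top}S_n+(\hat c-c)^{\top}S_n.
\end{equation}

By MCAR, $\E V=0$, so $\E\|S_n\|^2=\E\|V\|^2\le\sigma_1^2+\sigma_2^2$. Also $\E(n_k/n-\pi_k)^2\le1/n$. Markov's inequality gives $S_n=O_p(1)$ and $n_k/n-\pi_k=o_p(1)$. Since the weights are consistent, $\hat c-c=o_p(1)$; a coordinate with $\pi_g=0$ is zero in both vectors. The last term of (\ref{eq:key}) is therefore $o_p(1)$.

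By the central limit theorem, $c^{\top}S_n\xrightarrow{d}N(0,\E(c^{\top}V)^2)$, where
\[
c^{\top}V=\frac{J_0(w_1X_1-w_2X_2)}{\pi_0}+\frac{J_1(1-w_1)X_1}{\pi_1}-\frac{J_2(1-w_2)X_2}{\pi_2}.
\]
At most one of these three terms is nonzero, and each indicator $J_k$ has mean $\pi_k$ and is independent of $(X_1,X_2)$. Thus
\begin{equation}\label{eq:squares}
\E(c^{\top}V)^2=\frac{\Var(w_1Y_1-w_2Y_2)}{\pi_0}+\frac{(1-w_1)^2\sigma_1^2}{\pi_1}+\frac{(1-w_2)^2\sigma_2^2}{\pi_2}=\sigma_D^2(w_1,w_2).
\end{equation}
Since $P(A_n)\to1$, Slutsky's lemma applied to (\ref{eq:key}) completes the proof.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
The first term on the right of (\ref{eq:squares}) is a positive definite quadratic form in $w=(w_1,w_2)$, and the other two are nonnegative and convex. Hence $\sigma_D^2$ is strictly convex on the compact convex set $W$ and has a unique minimizer $w^{\rm opt}$. It is also positive on $W$. Indeed, the first term vanishes only at $w=(0,0)$, and if this point is admissible, the other two terms are positive there.

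The sample moments entering $\hat\sigma_g$ and $\hat\rho$ are ratios such as $\sum_iJ_{0,i}Y_{1,i}Y_{2,i}/\sum_iJ_{0,i}$. By the law of large numbers and MCAR, they converge in probability to the corresponding population moments. The coefficients of the quadratic $\hat\sigma_D^2$ are therefore consistent, and
\[
\delta_n:=\sup_{u\in W}\left|\hat\sigma_D^2(u)-\sigma_D^2(u)\right|=o_p(1).
\]
For consistent weights, this gives $\hat\sigma_D(\hat w)\to\sigma_D(w)>0$ in probability, and the normal limit follows from Theorem~\ref{thm}.

Finally, a minimizer $\hat w^{\rm opt}$ of $\hat\sigma_D^2$ satisfies $\sigma_D^2(\hat w^{\rm opt})\le\sigma_D^2(w^{\rm opt})+2\delta_n$. By compactness and uniqueness, $\sigma_D^2-\sigma_D^2(w^{\rm opt})$ is bounded away from zero on the part of $W$ outside any neighborhood of $w^{\rm opt}$. Hence $\hat w^{\rm opt}\to w^{\rm opt}$ in probability.
\end{proof}

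\end{document}
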